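\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CI}{\mathit{CI}}

\begin{document}

\begin{center}
{\large\textbf{The asymptotic Itakura--Saito optimality of the arithmetic mean of
ideal-mode spanning tree weight vectors for dense, bounded pairwise comparison matrices}}\\[5mm]
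Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Each spanning tree of the graph of a multiplicative pairwise comparison matrix yields a weight vector.
Boz\'oki and Tsyganok proved that the geometric mean of these vectors solves the logarithmic least squares
problem, and left open whether other means correspond to other weighting methods. We determine what the
arithmetic mean optimizes when the number $n$ of alternatives is large. The matrix may be incomplete. We assume
that its known elements are bounded, that any two alternatives have been compared with a fixed positive
fraction of the alternatives in common, and that the tree vectors are scaled by $w_1=1$ (ideal mode). Then the
ratios of the mean weights of alternatives $2,\ldots,n$ agree, with relative error $O(n^{-1/2}\log^2 n)$, with
those of the unique vector that minimizes the Itakura--Saito divergence between the weights and their
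estimates from direct comparisons. The exponent $1/2$ is best possible. For such matrices the arithmetic mean
follows the eigenvector method when inconsistency is low, while at any fixed positive level of inconsistency
it gives the reference alternative an exponentially small relative weight. The proof analyses a weighted
self-avoiding walk on the graph of comparisons.
\end{abstract}

\section{Introduction}

Weights can be derived from inconsistent pairwise comparisons by minimizing an error function, by solving an
eigenvector equation, or by averaging over consistent subsets of the comparisons. Methods built on different
principles sometimes give the same result, and then each explains the other. This paper establishes an
asymptotic connection that involves all three principles.

\subsection{Dense pairwise comparison matrices and the eigenvector method}

The element $a_{ij}>0$ of an $n\times n$ pairwise comparison matrix $\A$ estimates the ratio $w_i/w_j$ of two
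weights, and $a_{ji}=1/a_{ij}$ \cite{Saaty}. Some elements may be missing. The graph $G$ of $\A$ has node set
$V=\{1,\ldots,n\}$ and an edge for each known comparison; it is always assumed to be connected. Let $N(i)$ be
the set of neighbours of node $i$, let $d_i=|N(i)|$ and $\D=\operatorname{diag}(d_i)$, and let $\mathbf L$ be
the Laplacian matrix of $G$. \emph{In all formulas the missing and the diagonal elements of $\A$ are taken to
be zero.} The matrix is consistent if there is a vector $\w$ with $a_{ij}=w_i/w_j$ on all edges.

\begin{definition}
Let $\delta>0$ and $M\ge1$. Matrix $\A$ is \emph{$(\delta,M)$-dense} if its known elements lie in $[1/M,M]$
and $|N(i)\cap N(j)|\ge\delta n$ for all $i,j$.
\end{definition}

For example, a matrix on Saaty's scale with all degrees at least $0.55n$ is $(0.1,9)$-dense. A bounded matrix
whose comparisons are retained independently with a fixed positive probability is also dense, for a suitable
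$\delta$, with probability tending to one.

Let $\w^{EM}$ be the Perron vector of $\D^{-1}\A$, and let $1+\CI$ be its Perron root. For a complete matrix
these are Saaty's eigenvector and consistency index \cite{Saaty}. For an incomplete one, $\w^{EM}$ is the
extension used by Oliva, Setola and Scala \cite{Oliva}. With $\w=\w^{EM}$ we have
\begin{equation}\label{eq:CI}
(1+\CI)\sum_i d_i=\sum_{i,j}a_{ij}\frac{w_j}{w_i}.
\end{equation}
Since $x+1/x\ge2$, it follows that $\CI\ge0$, with equality exactly in the consistent case.

\subsection{The Itakura--Saito (IS) problem}

Given a weight vector $\w$, each comparison of alternative $i$ provides the estimate $a_{ij}w_j$ of $w_i$. The
average of these estimates is $\widehat w_i=(\A\w)_i/d_i$. We measure the discrepancy between $\w$ and
$\widehat\w$ by the divergence of Itakura and Saito \cite{IS}.

\begin{definition}
The \emph{IS problem} of $\A$ is
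\begin{equation}\label{eq:IS}
\min\ \sum_{i=1}^n\left(\frac{w_i}{\widehat w_i}-1-\log\frac{w_i}{\widehat w_i}\right)
\qquad\text{subject to}\quad w_i>0,\quad i=1,\ldots,n.
\end{equation}
Its optimum value is denoted by $\Phi$.
\end{definition}

Optimization problems modelled on the eigenvector equation have been proposed before, see, e.g., Grzybowski
\cite{Grzybowski}. This particular objective function will be dictated by the spanning trees.

For a positive vector $\cc$ let $\HH=\operatorname{diag}(c_i/d_i)$. By the Perron--Frobenius theorem there are
a unique number $\rho=\rho(\cc)$ and unique positive vectors $\p=\p(\cc)$, $\q=\q(\cc)$ with
\begin{equation}\label{eq:perron}
\A\HH\p=\rho\,\p,\qquad \A^{\top}\HH\q=\rho\,\q,\qquad \one^{\top}\HH\p=\one^{\top}\HH\q=1.
\end{equation}
Put
\[
\nu=\q^{\top}\HH\p,\qquad \sigma_i=\frac{p_iq_i}{\nu d_i},\qquad \pi_i=c_i\sigma_i .
\]
Then $\sum_i\pi_i=1$ and $\rho(\one)=1+\CI$. Finally, let $\psi(x)=e^{-x}-1+x$ and
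$\Lambda(\g)=\log\rho(e^{-\g})$, where the exponential is taken elementwise.

\begin{proposition}\label{prop:IS}
The problem
\begin{equation}\label{eq:convex}
\min\ \sum_i\psi(g_i)\qquad\text{subject to}\quad\Lambda(\g)\le0
\end{equation}
is convex, has a unique solution $\g^*$, and has optimum value $\Phi$. Let $\cc^*=e^{-\g^*}$, and mark the
quantities belonging to $\cc^*$ by a star. There is a number $\kappa\ge0$ such that
\begin{equation}\label{eq:KKT}
\rho^*=1,\qquad 1-c_i^*=\kappa\pi_i^*,\quad i=1,\ldots,n.
\end{equation}
Up to scaling, the IS problem of $\A$ has the unique solution $\uu=\HH^*\p^*$, and that of $\A^{\top}$ has the
unique solution $\vv=\HH^*\q^*$.
\end{proposition}

\begin{proof}
The logarithm of the Perron root is a convex function of the logarithms of the positive matrix elements
\cite{Kingman}, so $\Lambda$ is convex. The perturbation formula for a simple eigenvalue gives
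$\partial\Lambda/\partial g_i=-\pi_i$. The objective of (\ref{eq:convex}) is strictly convex and coercive, and
there are strictly feasible points. Hence there is a unique optimum, and the Karush--Kuhn--Tucker conditions
give $1-c_i^*=\kappa\pi_i^*$ with $\kappa\ge0$ and $\kappa\Lambda(\g^*)=0$. If $\kappa=0$, then $\cc^*=\one$,
and feasibility together with $\rho(\one)\ge1$ again gives $\rho^*=1$.

The equations $c_i=w_i/\widehat w_i$ say that $\HH\A\w=\w$. They have a positive solution $\w$ if and only if
$\rho(\cc)=1$, and then $\w$ is a multiple of $\HH\p$. Thus (\ref{eq:IS}) is the restriction of
(\ref{eq:convex}) to the surface $\Lambda=0$, which contains $\g^*$. Transposing $\A$ preserves $\rho(\cc)$
and interchanges $\p$ and $\q$.
\end{proof}

\subsection{Means of spanning tree weight vectors}

Let $T^1,\ldots,T^S$ be the spanning trees of $G$. Let $\w^s$ be the vector with $w^s_i/w^s_j=a_{ij}$ on the
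edges of $T^s$ and $w_1^s=1$. This scaling is the \emph{ideal mode} of \cite{Lundy}, also used in \cite{BT},
and alternative 1 is called the reference. Averaging over the trees was proposed by Tsyganok
\cite{Tsyganok2000,Tsyganok2010} and by Siraj, Mikhailov and Keane \cite{Siraj}, originally with the arithmetic
mean. The geometric mean is now well understood.

\begin{theorem}\label{thm:BT}
(Lundy, Siraj and Greco \cite{Lundy} for complete matrices, Boz\'oki and Tsyganok \cite{BT} in general)
The elementwise geometric mean of $\w^1,\ldots,\w^S$ minimizes the sum of
$(\log a_{ij}-\log w_i+\log w_j)^2$ over the edges of $G$.
\end{theorem}

The concluding section of \cite{BT} asks whether some mean of the tree vectors is equivalent to another
weighting method. For the arithmetic mean, the approaches we know of are enumeration \cite{Siraj,Tsyganok2010}
and sampling; the latter was recently developed by Tsyganok and Mulesa \cite{TM} for vectors scaled to unit
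sum. Neither says what the mean is optimal for. We ask this question for large matrices: does
\[
\w^{AM}=\frac1S\sum_{s=1}^S\w^s
\]
approach the solution of an optimization problem in which no trees appear?

The components of $\w^{AM}$ are sums over self-avoiding paths, whereas the eigenvector is a limit of sums over
all walks \cite{HarkerVargas}. The closest earlier results therefore concern self-avoiding walk on the complete
graph with \emph{equal} step weights \cite{Deng,Slade,Yadin}. In particular, Slade \cite[(1.17)]{Slade} shows
that for step weight $1/(cn)$, $0<c<1$, the generating function grows as $e^{n(c-1-\log c)}$ up to a polynomial
factor. This exponent is the homogeneous case of (\ref{eq:IS}). In that setting there is an exact formula, and
all endpoints are equivalent. We need the distribution of the endpoints for arbitrary bounded, non-symmetric
weights on an incomplete graph.

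Section 2 proves that, for $(\delta,M)$-dense matrices and apart from the reference alternative, $\w^{AM}$ is
asymptotically proportional to the solution of the IS problem. Section 3 relates this to the eigenvector method
and gives examples. Section 4 discusses computation and open questions.

\section{Main result: for dense matrices the ideal-mode arithmetic mean is asymptotically IS optimal}

From now on $\delta$ and $M$ are fixed, $n\ge n_0(\delta,M)$ is sufficiently large, and
\[
\eps=\frac{\log^2n}{\sqrt n}.
\]
The constants $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $\delta$
and $M$. We write $x\asymp y$ if $y/C\le x\le Cy$. Estimates of vectors are meant elementwise. Recall that the
IS optimal vectors $\uu$ and $\vv$ of Proposition \ref{prop:IS} have unit sum.

\begin{theorem}\label{thm:vector}
\textbf{(vector form)} Let $\A$ be a complete or incomplete $(\delta,M)$-dense pairwise comparison matrix.
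Then, for all $i,j\ne1$,
\[
\frac{w_i^{AM}}{w_j^{AM}}=\frac{u_i}{u_j}\,\bigl(1+O(\eps)\bigr)
\qquad\text{and}\qquad
\log\frac{w_i^{AM}}{w_1^{AM}}=\Phi+O(\eps n).
\]
\end{theorem}

We prove a version that does not depend on any scaling. Let
$\bar a_{ij}=\frac1S\sum_s w_i^s/w_j^s$ be the arithmetic mean of the consistent matrices generated by the
trees, and let $Z=\sum_{i,j}\bar a_{ij}$.

\begin{theorem}\label{thm:matrix}
\textbf{(matrix form)} Let $\A$ be $(\delta,M)$-dense. Then $u_i\asymp v_i\asymp1/n$ for all $i$, and
\[
\bar a_{ij}=Z\,u_iv_j\,\bigl(1+O(\eps)\bigr)\quad\text{for all } i\ne j,
\qquad \log Z=\Phi+O(\eps n).
\]
\end{theorem}

Theorem \ref{thm:vector} follows because $w_i^{AM}=\bar a_{i1}$.

To prove Theorem \ref{thm:matrix}, we interpret $\bar a_{ij}/Z$ as the probability that a random path runs from
$i$ to $j$. A short piece of this path behaves like a Markov chain on the nodes left free by the rest of the
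path. This observation leads to an approximate form of (\ref{eq:KKT}), in which $c_i^*$ is the probability that
node $i$ is free and $\kappa$ is the length of the path. Convexity then shows that an approximate solution of
(\ref{eq:KKT}) is close to the exact one.

In Proposition \ref{prop:IS} and in the analysis of the random path, reciprocity is used only through
$\rho(\one)\ge1$. All estimates therefore hold uniformly for the matrices $e^t\A$ with
$-\log\rho(\one)\le t\le0$, whose positive elements lie in $[M^{-2},M]$. This will be needed in the last step.

\subsection{Perron vectors}

Call $\cc\in[0,1]^n$ \emph{$\beta$-rich} if $\sum_{l\in N(i)\cap N(j)}c_l\ge\beta n$ for all $i,j$. The
constants in the next lemma also depend on $\beta$, which will always be a function of $\delta$ and $M$.

\begin{lemma}\label{lem:perron}
Let $\beta>0$ and let $\cc$ be $\beta$-rich. Then (\ref{eq:perron}) has a unique positive solution, and the
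following hold.
\begin{itemize}
\item[(a)] $\rho,\nu,p_i,q_i\asymp1$, and hence $\sigma_i\asymp1/n$.
\item[(b)] There is a constant $\zeta\in(0,1)$ such that
$\bigl((\A\HH)^\ell\A\bigr)_{ij}=\rho^{\ell+1}\bigl(p_iq_j/\nu+O(\zeta^\ell)\bigr)$ for all $\ell\ge0$.
\item[(c)] If $p_i'\asymp1$ for all $i$, $\A\HH\p'=\rho'\p'+O(\eta)$ and $\one^{\top}\HH\p'=1+O(\eta)$, then
$\rho'=\rho+O(\eta)$ and $\p'=\p+O(\eta)$. The same holds for $\A^{\top}$ and $\q$.
\item[(d)] If $\cc$ is replaced by another $\beta$-rich vector $\cc'$, then $\rho,\nu,p_i,q_i$ change by
$O(\|\cc-\cc'\|_1/n)$.
\end{itemize}
\end{lemma}

\begin{proof}
By richness, all elements of $\mathbf K=\A\HH\A$ are $\asymp1$. Since $(\A\HH)^2=\mathbf K\HH$, the restriction
of $\A\HH$ to the support of $\cc$ is primitive. Its Perron vector extends to $V$ by $\p=\A\HH\p/\rho$. Now
$\rho^2\p=\mathbf K\HH\p$ and $\one^{\top}\HH\p=1$ give $p_i\asymp\rho^{-2}$. Because $\sum_lc_l/d_l\asymp1$,
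the normalization forces $\rho\asymp1$. The same argument applies to $\q$, and (a) follows.

The stochastic matrix $\mathbf P$ with $P_{ij}=a_{ij}c_jp_j/(\rho d_jp_i)$ has stationary distribution $\pi$,
and $(\mathbf P^2)_{ij}\ge\pi_j/C$. By this Doeblin condition, $\mathbf P^2$ contracts the oscillation
$\max_if_i-\min_if_i$ of any vector by the factor $1-1/C$. Consequently,
\[
\bigl((\A\HH)^\ell\A\bigr)_{ij}=\rho^\ell p_i\sum_l(\mathbf P^\ell)_{il}\frac{a_{lj}}{p_l}
=\rho^\ell p_i\Bigl(\sum_l\pi_l\frac{a_{lj}}{p_l}+O(\zeta^\ell)\Bigr).
\]
The last sum equals $\rho q_j/\nu$, which proves (b).

For (c), multiply the approximate eigenvector equation by $(\HH\q)^{\top}$, a left eigenvector of $\A\HH$. This
gives $\rho'=\rho+O(\eta)$. Then $f_i=p_i'/p_i$ satisfies $\mathbf P\mathbf f=\mathbf f+O(\eta)$, and hence
$\mathbf P^2\mathbf f=\mathbf f+O(\eta)$. By contraction, the oscillation of $\mathbf f$ is $O(\eta)$, and the
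normalizations give $f_i=1+O(\eta)$. Finally, (d) follows by applying (c) to $\p(\cc')$ and $\q(\cc')$.
\end{proof}

\subsection{From spanning trees to a random path}

A path is a sequence $\gamma=(\gamma_1,\ldots,\gamma_k)$ of $k\ge1$ distinct nodes in which consecutive nodes
are adjacent. We also write $\gamma$ for its node set. For a nonempty set $U\subseteq V$, let $\mathbf L_U$ be
$\mathbf L$ without the rows and columns of $U$, with $\det\mathbf L_V=1$. Define
\[
\tau(U)=\frac{\det\mathbf L_U}{S}\prod_{l\in U}d_l,\qquad
W(\gamma)=\tau(\gamma)\,\frac{\prod_{t<k}a_{\gamma_t\gamma_{t+1}}}{\prod_{t\le k}d_{\gamma_t}}.
\]
By the matrix-tree theorem, applied to $G$ with $\gamma$ contracted, exactly $\det\mathbf L_\gamma$ spanning
trees contain the path $\gamma$. Moreover, $w_i^s/w_j^s$ is the product of the matrix elements along the path
of $T^s$ from $i$ to $j$. Hence $\bar a_{ij}$ is the sum of $W(\gamma)$ over all paths from $i$ to $j$.

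Let $\gamma$ be a random path with distribution $W(\gamma)/Z$. Its number of nodes $k$ is also random, and
\begin{equation}\label{eq:endpoints}
\bar a_{ij}=Z\;\PP(\gamma_1=i,\ \gamma_k=j).
\end{equation}
We call a probability \emph{negligible} if it tends to zero faster than every power of $1/n$, uniformly over
the matrices considered. Let $\cc(\gamma)$ be the indicator vector of the free nodes $V\setminus\gamma$.

\begin{lemma}\label{lem:tau}
If $l\notin U$, then $1\le\tau(U\cup\{l\})/\tau(U)\le1+C/|U|$. Hence $1\le\tau(U)\le n^C$.
\end{lemma}

\begin{proof}
By Cramer's rule the ratio equals $d_l(\mathbf L_U^{-1})_{ll}$. This is the expected number of visits to $l$
made by the simple random walk from $l$ before it hits $U$. From any node, the walk is in $U$ two steps later
with probability at least $\delta|U|/n$, so the expected hitting time is at most $2n/(\delta|U|)$. Each step
leads to $l$ with probability at most $1/(\delta n)$. The expected number of returns is therefore at most
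$2/(\delta^2|U|)$. The second claim follows from $\tau(\{l\})=d_l$.
\end{proof}

\begin{lemma}\label{lem:rich}
There is a constant $\beta\in(0,\delta/8]$ such that $\cc(\gamma)$ is $2\beta$-rich with probability at least
$1-e^{-n/C}$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,\delta/4]$ with $(2M/\delta)^2(3\eta)^{\delta/2}\le1/2$. Fix $B=N(i)\cap N(j)$, and consider
a path $\gamma$ with $|B\setminus\gamma|\le\eta n$. We associate a shorter path $\gamma'$ with it.

Cut $\gamma$ into $O(\sqrt n)$ blocks of at most $\lceil\sqrt n\rceil$ consecutive nodes. Select each block
independently with probability $\eta$, and let $R$ be the union of the selected blocks. By Hoeffding's
inequality, for any set $Y$ the number $|R\cap Y|$ differs from $\eta|\gamma\cap Y|$ by more than $n^{4/5}$
with probability at most $2\exp(-n^{1/10})$. Fix a selection for which no such deviation occurs when $Y$ is $V$
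or any common neighbourhood. Then $R\neq\gamma$,
\[
|R|\le2\eta n,\qquad |R\cap B|\ge\eta\delta n/2,
\]
and any two nodes have at least $\eta\delta n/2$ common neighbours outside $\gamma\setminus R$. Delete $R$ from
$\gamma$, and join each remaining segment to the next one through such a common neighbour, called a link. There
are only $O(\sqrt n)$ links, so they can be chosen distinct. This gives $\gamma'$. With $x=|R|$, Lemma
\ref{lem:tau} yields
\[
W(\gamma)\le n^{O(\sqrt n)}\Bigl(\frac{M}{\delta n}\Bigr)^{x}W(\gamma').
\]

To recover $\gamma$ from $\gamma'$, first mark the links and specify the lengths of the deleted segments. There
are $n^{O(\sqrt n)}$ ways to do so. This determines $x$ and the set $B\setminus(\gamma\setminus R)$, which has
at most $3\eta n$ elements. Then fill the $x$ empty positions, at least $\eta\delta n/2$ of them from that set.
There are at most $2^xn^x(3\eta)^{\eta\delta n/2}$ ways to do so. Summing over $\gamma'$, we obtain
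\[
\PP(|B\setminus\gamma|\le\eta n)\le
n^{O(\sqrt n)}\Bigl[(2M/\delta)^2(3\eta)^{\delta/2}\Bigr]^{\eta n}\le n^{O(\sqrt n)}2^{-\eta n}.
\]
A union bound over $i,j$ proves the lemma with $\beta=\eta/2$.
\end{proof}

Fix this $\beta$, and call $\gamma$ \emph{good} if $\cc(\gamma)$ is $2\beta$-rich. In the rest of this section,
$\cc,\rho,\p,\q,\nu,\sigma$ without further marks belong to $\cc(\gamma)$, so they are random. If $\cc(\gamma)$
is not $\beta$-rich, we assign to $\rho,\p,\q,\nu,\sigma$ their values at $\one$. Thus the bounds of Lemma
\ref{lem:perron}(a) always hold.

\begin{lemma}\label{lem:length}
Let $r=\lceil\sqrt n\rceil$.
\begin{itemize}
\item[(a)] $\PP(k=t)\le C/\sqrt n$ for every $t\le r$. Hence $\E(1/k)=O(\log n/\sqrt n)$.
\item[(b)] $\PP(|\rho-1|>\eps)$ is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y_\ell(\gamma)$ be the total weight of the paths obtained by appending $\ell$ nodes to $\gamma$, divided by
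$W(\gamma)$. For any set $\Gamma$ of paths,
\begin{equation}\label{eq:extend}
\E\bigl(Y_\ell\,1_{\{\gamma\in\Gamma\}}\bigr)
=\PP\bigl(k>\ell,\ (\gamma_1,\ldots,\gamma_{k-\ell})\in\Gamma\bigr).
\end{equation}
Let $\gamma$ be good. For every node $i$ we have $\sum_{l\notin\gamma}a_{il}p_l/d_l=\rho p_i$, and omitting at
most $r$ terms reduces this sum by a fraction $O(r/n)$. Apply this successively to each appended node. Since
$p_i\asymp1$ and $(1-Cr/n)^r\asymp1$, Lemma \ref{lem:tau} gives
\begin{equation}\label{eq:Y}
\rho^\ell/C\le Y_\ell(\gamma)\le C\rho^\ell(1+C/k)^\ell\qquad\text{for }\ell\le r.
\end{equation}
Also, Lemma \ref{lem:perron}(d) gives $\rho\ge\rho(\one)-Ck/n\ge1-Ck/n$.

(a) A path with $t\le r$ nodes is good and has $Y_\ell\ge1/C$ for $\ell\le r$. By (\ref{eq:extend}),
$\PP(k=t)\le C\,\PP(k=t+\ell)$. Average over $\ell=1,\ldots,r$.

(b) Good paths with $\rho>1+\eps$ have $Y_r\ge e^{(\log^2n)/2}/C$. The right side of (\ref{eq:extend}) is at
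most one, so their probability is negligible. A good path with $\rho<1-\eps$ has $k\ge\eps n/C\ge2r$. Removing
its last $r$ nodes leaves a good path with at least $r$ nodes and with $\rho\le1-\eps/2$. On the set $\Gamma$
of such paths, $Y_r\le Ce^{-(\log^2n)/2}$ by (\ref{eq:Y}). Now (\ref{eq:extend}) and Lemma \ref{lem:rich}
complete the proof.
\end{proof}

\subsection{Resampling a short piece of the path}

Choose an integer $m\asymp\log n$ with $\zeta^m\le1/n$. By Lemma \ref{lem:length}(a),
\begin{equation}\label{eq:short}
\E(m/k)=O(\eps),\qquad\PP(k<8m)=O(\eps).
\end{equation}
A position $t$ is \emph{inner} if $k\ge8m$ and $m+2\le t\le k-m-1$. Its \emph{window} is
$\{t-m,\ldots,t+m\}$. For $k\ge8m$, the \emph{end window} consists of the first $m+1$ and the last $m+1$
positions. The \emph{exterior} of a window consists of the value of $k$ and the nodes at all positions outside
the window. Given an exterior, let $\PP^\circ$ and $\E^\circ$ denote conditional probability and expectation,
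and let $\cc^\circ$ be the indicator vector of the nodes that it does not use. Quantities belonging to
$\cc^\circ$ are marked by a circle.

\begin{lemma}\label{lem:window}
Suppose that $\cc^\circ$ is $2\beta$-rich, and put $\eta=m/k+m^2/n$.
\begin{itemize}
\item[(a)] For the window of an inner position $t$, $\ \PP^\circ(\gamma_t=i)=\pi_i^\circ\,(1+O(\eta))$.
\item[(b)] For the end window and $i\ne j$,
$\ \displaystyle\PP^\circ(\gamma_1=i,\gamma_k=j)=
\frac{c_i^\circ p_i^\circ}{d_i}\,\frac{c_j^\circ q_j^\circ}{d_j}\,(1+O(\eta))$.
\item[(c)] In either case, the conditional probability of finding prescribed nodes at $b\le2$ prescribed
positions of the window is $O(n^{-b})$.
\end{itemize}
\end{lemma}

\begin{proof}
The exterior contains at least $k/2$ nodes. By Lemma \ref{lem:tau}, $\tau(\gamma)$ is the same for all fillings
of the window, up to a factor between $1$ and $1+O(m/k)$. We may therefore weight a filling by its matrix
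elements and reciprocal degrees alone.

First allow all fillings by nodes unused by the exterior, including those with repetitions. Let
$\mathbf Q=(\A\HH^\circ)^m\A$. In case (a), let $x$ and $y$ be the nodes just before and after the window. By
Lemma \ref{lem:perron}(b), the fillings with $\gamma_t=i$ have total weight
\[
Q_{xi}\,\frac{c_i^\circ}{d_i}\,Q_{iy}
=(\rho^\circ)^{2m+2}\,\frac{p_x^\circ q_y^\circ}{\nu^\circ}\,\pi_i^\circ\,(1+O(1/n)).
\]
In case (b), let $x$ and $y$ be the first and last nodes of the exterior. The fillings with $\gamma_1=i$ and
$\gamma_k=j$ have total weight
\[
\frac{c_i^\circ}{d_i}\,Q_{ix}Q_{yj}\,\frac{c_j^\circ}{d_j}
=(\rho^\circ)^{2m+2}\,\frac{q_x^\circ p_y^\circ}{(\nu^\circ)^2}\,
\frac{c_i^\circ p_i^\circ}{d_i}\,\frac{c_j^\circ q_j^\circ}{d_j}\,(1+O(1/n)).
\]
Lemma \ref{lem:perron}(b) also shows that the fillings with $b\le4$ prescribed nodes have total weight
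$O((\rho^\circ)^{2m}n^{-b})$. Hence a coincidence between two given positions accounts for a fraction $O(1/n)$
of each displayed weight, where $i\ne j$ in the second one. Excluding all repetitions thus changes these
weights by factors $1-O(m^2/n)$. In case (b) it also removes the pairs $i=j$, which carry a fraction $O(1/n)$
of the total. Normalizing gives (a), (b) and (c).
\end{proof}

Part (a) suggests that the odds of node $l$ lying on the path are about $k\sigma_l$. Accordingly, define the
random vector $\tilde\cc$ by
\[
\tilde c_l=\frac1{1+k\sigma_l}\in[1/C,1].
\]
The next proof uses Chatterjee's method \cite{Chatterjee} of deriving mean-field equations from a differential
inequality for a moment generating function.

\begin{lemma}\label{lem:conc}
Outside an event of negligible probability,
\[
\Bigl|\sum_l(\tilde c_l-c_l)\frac{f_l}{d_l}\Bigr|\le\eps
\]
for each of the $2n+3$ choices $f_l=p_l,\ q_l,\ p_lq_l,\ a_{il}p_l,\ a_{li}q_l$ $(i\in V)$.
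\end{lemma}

\begin{proof}
Fix one choice and put $h_l=n\tilde c_lf_l/d_l=O(1)$. The identity
$\tilde c_l-c_l=\tilde c_l(1-c_l-kc_l\sigma_l)$ shows that $n$ times the sum in question is
\[
X=\sum_lh_l(1-c_l-kc_l\sigma_l)=\sum_{t=1}^kX_t,\qquad\text{where}\quad
X_t=h_{\gamma_t}-\sum_lc_l\sigma_lh_l=O(1).
\]
For $|\lambda|\le n^{-1/2}$ let $\varphi(\lambda)=\E e^{\lambda X}$. Then
$\varphi'(\lambda)=\E\sum_tX_te^{\lambda X}$. Every path has $O(m)$ positions that are not inner, and they
contribute $O(m)\varphi(\lambda)$.

For an inner position $t$, condition on the exterior of its window, and suppose that $\cc^\circ$ is
$2\beta$-rich. For every filling, $\cc$ differs from $\cc^\circ$ in $2m+1$ coordinates, so it is $\beta$-rich.
By Lemma \ref{lem:perron}(d),
\[
h_l=h_l^\circ+O(m/n),\qquad\sigma_l=\sigma_l^\circ+O(m/n^2),
\]
where $h^\circ$ is computed from $k$ and $\cc^\circ$. It follows that $X$ varies by $O(m)$ over the fillings,
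and that
\[
X_t=h^\circ_{\gamma_t}-\sum_l\pi_l^\circ h_l^\circ+O(m/n).
\]
Lemma \ref{lem:window}(a) now gives $\E^\circ X_t=O(m^2/k)$, and therefore
\[
\bigl|\E^\circ(X_te^{\lambda X})\bigr|\le C\bigl(m^2/k+|\lambda|m\bigr)\,\E^\circ e^{\lambda X}.
\]
If $\cc^\circ$ is not $2\beta$-rich, then $\gamma$ is not good. By Lemma \ref{lem:rich}, all such cases
contribute at most $Cne^{C\sqrt n-n/C}$ in absolute value. This is less than $\varphi(\lambda)$, since
$\varphi(\lambda)\ge e^{-C\sqrt n}$.

Summing over $t$ gives $|\varphi'(\lambda)|\le Cm\sqrt n\,\varphi(\lambda)$, so
$\varphi(\pm n^{-1/2})\le e^{Cm}$. By Markov's inequality, $\PP(|X|>\eps n)\le2e^{Cm-\log^2n}$. This remains
negligible after a union bound over the $2n+3$ choices.
\end{proof}

\subsection{The random path finds the IS optimum}

\begin{lemma}\label{lem:stable}
We have $c_i^*,p_i^*,q_i^*,\nu^*\asymp1$. Outside an event of negligible probability, $\gamma$ is good and
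\begin{equation}\label{eq:typical}
k=\kappa+O(\eps n),\quad \p=\p^*+O(\eps),\quad \q=\q^*+O(\eps),\quad
k\sigma_i=\frac1{c_i^*}-1+O(\eps)\quad(i\in V).
\end{equation}
\end{lemma}

\begin{proof}
Take a good path with $|\rho-1|\le\eps$ that satisfies the inequalities of Lemma \ref{lem:conc}. The other
paths have negligible total probability. The vector $\tilde\cc$ is $(\delta/C)$-rich; mark the quantities
belonging to it by a tilde. Lemma \ref{lem:conc} says that $\p$ and $\q$ satisfy the hypotheses of Lemma
\ref{lem:perron}(c) for $\tilde\cc$, and that $\q^{\top}\tilde\HH\p=\nu+O(\eps)$. Thus
\begin{equation}\label{eq:tilde}
\tilde\rho=1+O(\eps),\qquad\tilde\p=\p+O(\eps),\qquad\tilde\q=\q+O(\eps),\qquad\tilde\nu=\nu+O(\eps).
\end{equation}
Since $1-\tilde c_l=k\tilde c_l\sigma_l$, we obtain the approximate form of (\ref{eq:KKT}):
\begin{equation}\label{eq:approxKKT}
\Lambda(\tilde\g)=O(\eps),\qquad1-\tilde c_l=k\tilde\pi_l+O(\eps),
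\qquad\text{where }\tilde\g=-\log\tilde\cc.
\end{equation}

Let $\Delta=\tilde\g-\g^*$ and $x=\|\Delta\|_1/n$. Both $\tilde\g$ and $\g^*$ are nonnegative, so
$\|\tilde\cc-\cc^*\|_1\le nx$. Subtracting (\ref{eq:KKT}) from (\ref{eq:approxKKT}), and then summing over $l$,
gives
\begin{equation}\label{eq:difference}
c_l^*-\tilde c_l=k\tilde\pi_l-\kappa\pi_l^*+O(\eps),\qquad|k-\kappa|\le nx+O(\eps n).
\end{equation}
The tangent plane inequalities for the convex function $\Lambda$ at $\tilde\g$ and at $\g^*$ read
\[
\sum_l\tilde\pi_l\Delta_l\le-\Lambda(\tilde\g),\qquad-\sum_l\pi_l^*\Delta_l\le\Lambda(\tilde\g).
\]
Multiply them by $k$ and $\kappa$, respectively, and add. By (\ref{eq:difference}),
\[
\sum_l(c_l^*-\tilde c_l)\Delta_l\le(\kappa-k)\Lambda(\tilde\g)+C\eps nx\le C\eps n(x+\eps).
\]
On the other hand,
\[
(c_l^*-\tilde c_l)\Delta_l=\tilde c_l\,(e^{\Delta_l}-1)\Delta_l\ge\frac1C\,\frac{\Delta_l^2}{1+|\Delta_l|}.
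\]
The function $y^2/(1+y)$ is convex for $y\ge0$, so Jensen's inequality gives
$x^2/(1+x)\le C\eps(x+\eps)$. For large $n$ this excludes $x\ge1$, and then it implies $x=O(\eps)$.

Thus $k=\kappa+O(\eps n)$ and $\|\tilde\cc-\cc^*\|_1=O(\eps n)$. In particular, $\cc^*$ is
$(\delta/C)$-rich, so $p_i^*,q_i^*,\nu^*\asymp1$. By Lemma \ref{lem:perron}(d) and (\ref{eq:tilde}), the
quantities $\p,\q,\nu$ are within $O(\eps)$ of $\p^*,\q^*,\nu^*$. Hence $k\sigma_i=\kappa\sigma_i^*+O(\eps)$.
Finally, (\ref{eq:KKT}) gives $\kappa\le n$ and $1/c_i^*=1+\kappa\sigma_i^*=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Lemma \ref{lem:stable} gives $u_i=c_i^*p_i^*/d_i\asymp1/n$, and likewise for $v_i$. Call an exterior
\emph{typical} if some filling turns it into a good path satisfying (\ref{eq:typical}). For a typical exterior,
$\cc^\circ$ is $2\beta$-rich, and by Lemma \ref{lem:perron}(d) the estimates (\ref{eq:typical}) also hold for
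$\p^\circ,\q^\circ,\sigma^\circ$. The other exteriors have negligible probability, even after summing over all
windows, and we omit them below. Fix $i\ne j$.

\emph{Step 1: the probability that $i$ and $j$ are free.} Let $J$ be either the constant $1$ or the indicator
$c_j$, and let $J^\circ$ be $1$ or $c_j^\circ$ accordingly. For an inner position $t$ with a typical exterior,
Lemma \ref{lem:window}(a),(c) gives
\begin{align*}
\E^\circ\bigl(1_{\{\gamma_t=i\}}J\bigr)&=c_i^\circ J^\circ\sigma_i^\circ\,\bigl(1+O(m^2/k)\bigr)+O(m/n^2),\\
\E^\circ(c_iJ)&=c_i^\circ J^\circ+O(m/n).
\end{align*}
Together with (\ref{eq:typical}), these imply
\[
\E^\circ\bigl(1_{\{\gamma_t=i\}}J\bigr)
=\frac1k\Bigl[\Bigl(\frac1{c_i^*}-1\Bigr)\E^\circ(c_iJ)+O(\eps)\Bigr].
\]
Take expectations and sum over the inner positions, of which there are $k-O(m)$. By (\ref{eq:short}) and Lemma
\ref{lem:window}(c) for the end window, node $i$ occupies a position that is not inner with probability
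$O(\eps)$. Using $\E(m/k)=O(\eps)$, we obtain
\[
\E\bigl((1-c_i)J\bigr)=\Bigl(\frac1{c_i^*}-1\Bigr)\E(c_iJ)+O(\eps),
\]
that is, $\E(c_iJ)=c_i^*\,\E J+O(\eps)$. Applying this first to node $j$ with $J=1$, and then to node $i$ with
$J=c_j$, gives
\begin{equation}\label{eq:free}
\E(c_ic_j)=c_i^*c_j^*+O(\eps).
\end{equation}

\emph{Step 2: the endpoints.} Condition on the exterior of the end window. Here
$c_i^\circ c_j^\circ=\E^\circ(c_ic_j)+O(m/n)$ by Lemma \ref{lem:window}(c). Hence Lemma \ref{lem:window}(b),
(\ref{eq:short}), (\ref{eq:typical}) and (\ref{eq:free}) give
\[
\PP(\gamma_1=i,\ \gamma_k=j,\ k\ge8m)=\frac{p_i^*q_j^*}{d_id_j}\bigl(c_i^*c_j^*+O(\eps)\bigr)
=u_iv_j\,(1+O(\eps)).
\]
It remains to bound the contribution of short paths. If $3\le k<8m$, deleting the endpoints $i$ and $j$ is an
injective map $\gamma\mapsto\gamma'$ with $W(\gamma)\le Cn^{-2}W(\gamma')$. These paths therefore contribute at
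most $Cn^{-2}\,\PP(k<8m)=O(\eps/n^2)$. The path $(i,j)$, if it exists, has weight $O(1/n)$. Since
$n/Z=\PP(k=1)\le C/\sqrt n$, its probability is $O(n^{-5/2})$. By (\ref{eq:endpoints}), the formula for
$\bar a_{ij}$ follows.

\emph{Step 3: the value of $Z$.} Let $t_0=-\log\rho(\one)\ge-\log M$. For $t_0\le t\le0$, let
$Z(t)=\sum_\gamma W(\gamma)e^{t(k-1)}$, $\Phi(t)$ and $\kappa(t)$ be the quantities belonging to $e^t\A$. By
Lemma \ref{lem:stable} for this matrix,
\[
\frac{d}{dt}\log Z(t)=\E(k-1)=\kappa(t)+O(\eps n).
\]
The function $\Phi(t)=\min\{\sum_i\psi(g_i):\Lambda(\g)+t\le0\}$ is convex, and the multiplier $\kappa(t)$ is a
subgradient of it at $t$. Since $\Phi(t_0)=0$, we have $\Phi=\int_{t_0}^0\kappa(t)\,dt$. Thus
$\log Z=\log Z(t_0)+\Phi+O(\eps n)$.

For $e^{t_0}\A$ the Perron root at $\cc=\one$ equals one. By Lemma \ref{lem:perron}(b), the total weight of all
walks with any given number of nodes, without the factor $\tau$, is then $O(1)$. Lemma \ref{lem:tau} gives
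$n\le Z(t_0)\le n^C$, so $\log Z(t_0)=O(\log n)$. This completes the proof.
\end{proof}

\textbf{Remark.} For $(\delta,M)$-dense matrices the theorems cover every power mean of a fixed order
$\omega\ne0$, with constants that also depend on $\omega$. Indeed, the elementwise powers $(\w^s)^\omega$ are
the tree vectors of the matrix with known elements $a_{ij}^\omega$. Apart from the reference alternative, the
power mean is therefore asymptotically proportional to the $(1/\omega)$th power of the IS optimum of that
matrix. If the tree vectors are instead scaled to unit sum, their \emph{harmonic} mean has components
$1/\sum_j\bar a_{ji}=(1+O(\eps))/(Zv_i)$, and no alternative is exceptional.

\section{The eigenvector method and the reference alternative}

By Proposition \ref{prop:IS}, $\uu$ is the Perron vector of $\D^{-1}\A$ after row $i$ has been multiplied by
$c_i^*$. These factors account for the fact that a path in a tree cannot revisit a node. When inconsistency is
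low they are close to one, and for complete matrices they are much closer still to each other.

\begin{theorem}\label{thm:EM}
Let $\A$ be $(\delta,M)$-dense, and let $i,j\ne1$.
\begin{itemize}
\item[(a)] We have $\kappa\asymp n\,\CI$ and $\Phi\asymp n\,\CI^2$. In particular, if
$\CI\ge Cn^{-1/4}\log n$, then $w_1^{AM}/w_i^{AM}\le\exp(-n\,\CI^2/C)$, so the reference alternative is ranked
last.
\item[(b)] $\displaystyle\frac{w_i^{AM}}{w_j^{AM}}=\frac{w_i^{EM}}{w_j^{EM}}\,\bigl(1+O(\CI+\eps)\bigr)$.
\item[(c)] Suppose that $\A$ is complete, and that for some $\theta\le1$ and some $\mathbf y\in\mathbb R^n$ we
have $|\log a_{lh}-y_l+y_h|\le\theta$ for all $l\ne h$. Then the error in (b) is $O(\theta^4+\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $\kappa=\sum_l(1-c_l^*)\le\sum_lg_l^*$, and the vector with all components $\log(1+\CI)$ is
feasible in (\ref{eq:convex}). Since $\psi$ is convex and increasing on $[0,\infty)$,
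\[
n\,\psi(\kappa/n)\le\Phi\le n\,\psi\bigl(\log(1+\CI)\bigr).
\]
Hence $\kappa\le n\,\CI$. Conversely, $\CI=\rho(\one)-\rho^*=O(\kappa/n)$ by Lemma \ref{lem:perron}(d). Now use
$\psi(x)\asymp x^2$ on bounded intervals, and Theorem \ref{thm:vector}.

(b) By (a), $1-c_l^*=\kappa\pi_l^*=O(\CI)$, and therefore $\p^*=\p(\one)+O(\CI)$. Since $\w^{EM}$ is
proportional to $\D^{-1}\p(\one)$, we get
\begin{equation}\label{eq:uEM}
\frac{u_i}{u_j}=\frac{w_i^{EM}}{w_j^{EM}}\,\bigl(1+O(\CI)\bigr).
\end{equation}
Theorem \ref{thm:vector} gives (b).

(c) It suffices to improve the error in (\ref{eq:uEM}) to $O(\theta^4)$. A diagonal similarity of $\A$
transforms $\uu$ and $\w^{EM}$ in the same way, so we may assume $\mathbf y=\mathbf 0$. All elements of
$\A+\mathbf I$ then lie in $[e^{-\theta},e^\theta]$, so the ratios of the components of $\w^{EM}$ are
$1+O(\theta)$. Pairing reciprocal terms in (\ref{eq:CI}) gives $\CI=O(\theta^2)$. Thus $c_l^*=1-O(\theta^2)$.
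By (\ref{eq:uEM}), which holds for all pairs of indices and also for $\A^{\top}$, the ratios of the components
of $\uu$, and those of $\vv$, are $1+O(\theta)$.

For numbers whose ratios are $1+O(\theta)$, the arithmetic mean is $1+O(\theta^2)$ times the geometric mean.
Hence
\[
u_lv_l=(c_l^*)^2\,\frac{\sum_{h\ne l}a_{lh}u_h}{n-1}\,\frac{\sum_{h\ne l}v_h/a_{lh}}{n-1}
=\bigl(1+O(\theta^2)\bigr)\prod_{h\ne l}(u_hv_h)^{1/(n-1)}.
\]
Multiplying by $(u_lv_l)^{1/(n-1)}$ shows that $u_lv_l$ is independent of $l$ up to a factor $1+O(\theta^2)$.
Since $\pi_l^*$ is proportional to $u_lv_l/c_l^*$, we get $\pi_l^*=(1+O(\theta^2))/n$. Now (\ref{eq:KKT}) and
$\kappa/n=O(\theta^2)$ give $c_l^*=1-\kappa/n+O(\theta^4)$. For a constant vector $\cc$, the vector $\p(\cc)$
is proportional to $\w^{EM}$, so Lemma \ref{lem:perron}(d) finishes the proof.
\end{proof}

In the following examples $\alpha>1$ is fixed, and $\mu=(\alpha+1/\alpha)/2$.

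\begin{example}\label{ex:blocks}
(The three methods have different limits.) Let $n/2$ be odd, and split the alternatives into two classes of
equal size. Arrange the first class on a circle. Within it, let $a_{ij}=\alpha$ if $j$ is one of the $(n-2)/4$
successors of $i$, and $a_{ij}=1/\alpha$ otherwise. Let all other comparisons equal $1$.

Every row has product one, so the geometric mean gives equal weights. By symmetry and uniqueness, $\uu=\vv$,
and both $\uu$ and $\w^{EM}$ are constant on the classes. Let $x$ be the limiting ratio of a weight in the
first class to a weight in the second. The two limiting values of $w_i/\widehat w_i$ are $2x/(\mu x+1)$ and
$2/(x+1)$. The eigenvector method makes them equal, while (\ref{eq:KKT}) makes $c_i^*(1-c_i^*)$ proportional to
$u_i^2$. Thus $x$ is the unique root greater than one of
\[
x^2-(\mu-1)x-1=0\qquad\text{and of}\qquad\bigl((\mu-2)x+1\bigr)(x+1)^2=x(x-1)(\mu x+1)^2,
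\]
respectively. By Theorem \ref{thm:vector}, the second root is the limit for the arithmetic mean.

\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
$\alpha$ & geometric mean & arithmetic mean (IS) & eigenvector\\
\hline\hline
2 & 1 & 1.115 & 1.133\\
3 & 1 & 1.249 & 1.387\\
9 & 1 & 1.355 & 3.818\\
\hline
\end{tabular}\\[2mm]
\emph{Table 1. Limiting weight ratios in Example \ref{ex:blocks}}
\end{center}

For $\alpha=e^\theta$ with small $\theta$, the eigenvector ratio is $1+\theta^2/4+O(\theta^4)$. So the
geometric mean can differ from the eigenvector in the second order, whereas by Theorem \ref{thm:EM}(c) the
limit of the arithmetic mean agrees with it through the third order.
\end{example}

\begin{example}\label{ex:sharp}
(The exponent $1/2$ is best possible.) Let $n$ be odd. Let $a_{nl}=\alpha$ for half of the indices $l<n$ and
$a_{nl}=1/\alpha$ for the other half, and let all comparisons among $1,\ldots,n-1$ equal $1$. The vector
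$\w=(1,\ldots,1,\mu)^{\top}$ satisfies $\widehat\w=\w+O(1/n)$. By Lemma \ref{lem:perron}(c) and
(\ref{eq:uEM}), $\CI=O(1/n)$ and $u_n/u_2=\mu+O(1/n)$.

In a uniformly chosen spanning tree of the complete graph, a given edge is present with probability $2/n$. The
path between two given nodes has expected length asymptotic to $\sqrt{\pi n/2}$ \cite{MeirMoon}, and, given its
length, its interior is a uniformly chosen sequence of distinct nodes. The path from $n$ to $1$ contains one
element different from $1$. The path from $2$ to $1$ contains two such elements if it visits $n$, and none
otherwise. Hence
\[
w_n^{AM}=\mu+O(1/n),\qquad w_2^{AM}=1+\bigl(\mu^2-1+o(1)\bigr)\sqrt{\frac{\pi}{2n}}.
\]
The relative error in the first formula of Theorem \ref{thm:vector} is therefore of order $n^{-1/2}$.
\end{example}

\begin{example}
(Connectedness alone is not sufficient.) Let $G$ be the cycle $1,2,\ldots,n,1$, with $a_{n1}=\alpha$ and with
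the comparisons on all other edges equal to $1$. Each spanning tree omits one edge, and so
$w_i^{AM}=1+(\alpha-1)(i-1)/n$. Rescaling the alternatives by $\alpha^{(i-1)/n}$ makes the matrix invariant
under rotation. By uniqueness, $u_i$ is proportional to $\alpha^{(i-1)/n}$. One vector is linear in $i$ and the
other is exponential, so they are not asymptotically proportional.
\end{example}

\section{Conclusions}

For large $(\delta,M)$-dense matrices, the ideal-mode arithmetic mean of the spanning tree vectors has an
optimality property of its own. Apart from the reference alternative, it is asymptotically proportional to the
minimizer of the Itakura--Saito divergence (\ref{eq:IS}). For this class of matrices and this scaling, that
gives an asymptotic answer to the question of \cite{BT} for every power mean of fixed nonzero order. The same
family of trees also leads to both classical weighting methods: its geometric mean is exactly the logarithmic
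least squares solution, and its arithmetic mean approximates the eigenvector when inconsistency is low.

Problem (\ref{eq:convex}) is convex and has only $n$ variables, and its constraint and gradient are obtained
from one pair of Perron vectors. Uniform sampling of trees, by contrast, is poorly suited to the ideal mode. By
Lemma \ref{lem:stable} and Theorem \ref{thm:EM}(a), when $\CI$ is bounded away from zero, almost all of
$w_i^{AM}$ comes from trees in which the path from $i$ to $1$ has length of order $n$. In the complete graph
these form an exponentially small fraction of all trees.

Our results are asymptotic, and we have not estimated the constants, so they give no numerical guarantee for
small matrices. They do not cover the arithmetic mean of tree vectors scaled to unit sum, as in \cite{TM}, or
to unit product; finding the corresponding limits is an open problem. Two further questions are whether the
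factor $\log^2n$ can be removed, and whether density can be replaced by growing degrees together with a
spectral gap.

\end{document}
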